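\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
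\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bid}{\underline{\pi}}
\newcommand{\ask}{\overline{\pi}}
\newcommand{\learner}{\texttt{learner}}
\newcommand{\nature}{\texttt{nature}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diam}{diam}

\title{Tracking Experts with Memory and Transaction Costs:\\ A Lossless Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tracking of experts when the weights are holdings and moving them is costly, as in portfolio selection. An adversary may choose arbitrary convex costs on every trial. We give a reduction, with polynomial overhead, that turns any deterministic algorithm for the costless problem into one for the problem with costs. Its regret against every sequence of experts, net of costs, exceeds the original bound by an arbitrarily small constant. In particular, the long-term memory bound of Robinson and Herbster~\cite{RH21} is efficiently attainable under all such costs. For proportional costs we attain this bound exactly with one relative entropy projection per trial, which takes linear time for bid--ask spreads. Under a planted clique hypothesis, no polynomial-time rule that shares weight without looking at the current costs comes within a constant factor of the bound.
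\end{abstract}

\section{Introduction}\label{sec:intro}
In prediction with expert advice~\cite{LW94,Vovk90}, \learner\ keeps a weight for each of $n$ experts and revises the weights as \nature\ reveals how the experts perform. When the data are non-stationary, \learner\ is compared with a sequence of experts that switches $k$ times. An algorithm has \emph{long-term memory}~\cite{BW02} if it benefits when this sequence draws on a small pool of $m$ experts. It should pay the $\ln n$ needed to identify an expert once for each member of the pool, rather than once for each switch.

These guarantees assume that weight moves freely. In portfolio selection the weights are holdings, and they move only by trading. Exchange rates depend on the pair of assets and on the day, large orders receive worse prices, and some trades are impossible. Robinson and Herbster~\cite{RH21} brought this issue into the study of memory. They showed that a single projection step moves less weight than the corresponding weight-sharing step, and they named portfolio selection with both memory and transaction costs as the next problem. The underlying question is how much of the theory of \emph{efficient} tracking survives when \learner\ and the comparator must both pay for their trades.

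\paragraph{Contributions.}
We show that every regret bound survives. Given any deterministic algorithm for the costless problem, and any bound that it satisfies against sequences of experts, we construct an algorithm that satisfies the same bound, plus $\eps$, under arbitrary convex costs (Theorem~\ref{thm:transfer}). The original algorithm is used as a black box, and the overhead is polynomial. Neither the regret nor the number of calls depends on the size of the costs. The same method applies to movement costs in online convex optimization (Theorem~\ref{thm:additive}).

For memory under proportional costs we give a direct projection algorithm with exactly the bound of~\cite{RH21} (Theorem~\ref{thm:market}). It takes $\cO(n)$ time per trial for bid--ask spreads. Finally we separate projection from weight-sharing. Under a planted clique hypothesis, every polynomial-time algorithm that fixes its sharing fractions before seeing the current exchange rates can be made to pay $\Omega(\ln n)$ per switch, even when $k$ is of order $m^2$ (Theorem~\ref{thm:blind}).

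Section~\ref{sec:background} describes the model and earlier results. Section~\ref{sec:shadow} gives the reduction. Section~\ref{sec:projection} gives the projection algorithm and the lower bound for weight-sharing, and Section~\ref{sec:discussion} discusses limitations. The proofs are in the appendices.

\subsection{Preliminaries}
Throughout, $n\ge2$ and $[n]:=\{1,\ldots,n\}$. We write $\Delta_n$ for the probability simplex, $\be_i$ for a standard basis vector and $\one$ for the all-ones vector. The product $\bu\odot\bw$, the quotient $\bu/\bw$ and the orders $\preceq$ and $\prec$ are component-wise. We let $(a)_+:=\max\{a,0\}$ and $0^0:=1$, and $\cH$ is the binary entropy in nats. The relative entropy $D(\bv,\by):=\sum_j v_j\ln(v_j/y_j)$ will be used with $\by$ not necessarily normalized. Running times count arithmetic operations on real numbers, except in Theorem~\ref{thm:blind}, which concerns bit operations.

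\section{Background}\label{sec:background}
We begin with the problem without costs. On trial $t=1,\ldots,T$, \learner\ chooses $\bw^t\in\Delta_n$, \nature\ reveals returns $\bx^t\succ\zero$, and the wealth of \learner\ is multiplied by $\bw^t\cdot\bx^t$. A deterministic algorithm has \emph{regret bound} $B:[n]^T\to[0,\infty]$ if, for all returns and all sequences $i_{1:T}$,
\begin{equation}\label{eq:bound}
  \prod_{t=1}^T\bw^t\cdot\bx^t\;\ge\; e^{-B(i_{1:T})}\prod_{t=1}^T x^t_{i_t}\,.
\end{equation}
The usual bounds for mixable losses follow by taking $x^t_i=e^{-\eta\ell^t_i}$.

\paragraph{Switching with memory.}
Suppose that $i_{1:T}$ has $k$ switches and $m\ge2$ distinct experts, and that $T\ge3$. Fixed-Share~\cite{HW98} has regret $\cO(k\ln n+k\ln T)$. Bousquet and Warmuth~\cite{BW02} gave the first efficient algorithm with regret $\cO(m\ln n+k\ln T)$. Their bound was sharpened in~\cite{KAW12}, and then in~\cite{RH21} to
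\begin{equation}\label{eq:mem}
  B_{\mathrm{mem}}:=m\ln n+(T-1)\,\cH\!\left(\frac{k}{T-1}\right)
  +(m-1)(T-2)\,\cH\!\left(\frac{k-m+1}{(m-1)(T-2)}\right).
\end{equation}
This is proved in~\cite[Theorem 3]{RH21} for two algorithms, with the tuning
\begin{equation}\label{eq:tuning}
  \alpha=\frac{k}{T-1}\,,\qquad\theta=\frac{k-m+1}{(m-1)(T-2)}\,.
\end{equation}
One is a projection algorithm, PoDS-$\theta$. The other, Share-$\theta$, starts from $\bw^1=\bv^1=\one/n$ and sets
\begin{equation}\label{eq:share}
  \dot\bw^t=\frac{\bw^t\odot\bx^t}{\bw^t\cdot\bx^t}\,,\qquad
  \bw^{t+1}=(1-\alpha)\dot\bw^t+\alpha\bv^t\,,\qquad
  \bv^{t+1}=(1-\theta)\bv^t+\theta\dot\bw^t\,.
\end{equation}

\paragraph{Markets.}
With costs, the state of \learner\ is a vector of holdings $\bh\in\R^n_+$. We describe one period of returns and trading by the set of pairs $(\bh,\by)$ such that $\bh$ can be turned into $\by$. A \emph{market} is a closed convex set $\cK\subseteq\R^n_+\times\R^n_+$, with sections $\cK(\bh):=\{\by:(\bh,\by)\in\cK\}$, such that:
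\begin{enumerate}
\item[(M1)] $(\zero,\zero)\in\cK$, and assets may be discarded: if $(\bh,\by)\in\cK$, $\bh'\succeq\bh$ and $\zero\preceq\by'\preceq\by$, then $(\bh',\by')\in\cK$;
\item[(M2)] for every $\bh\succ\zero$, the set $\cK(\bh)$ is bounded and contains some $\by\succ\zero$.
\end{enumerate}
Proportional costs are described by an \emph{exchange matrix} $M\in\R_+^{n\times n}$ with no zero column. One unit of asset $i$ can be turned into $M_{ij}$ units of asset $j$, so that
\begin{equation}\label{eq:matrix}
  \cK(\bh)=\Big\{\by\succeq\zero:\ \text{for some row-stochastic }P,\ \ y_j\le\sum_i h_iP_{ij}M_{ij}\ \text{ for all }j\Big\}\,.
\end{equation}
The costless problem is the case $M_{ij}=x_i$, and a zero entry forbids a trade. If asset $i$ sells at the bid $\bid_i>0$ and is bought at the ask $\ask_i\ge\bid_i$, then
\begin{equation}\label{eq:bidask}
  M_{ii}=x_i\,,\qquad M_{ij}=x_i\,\bid_i/\ask_j\quad(i\ne j)\,.
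\end{equation}
Markets that are not cones include order books, where each further unit trades at a worse price, and limits on traded volume. An ``asset'' may also be the portfolio currently recommended by an expert. In that case even a uniform commission on the underlying stocks produces rates that depend on the pair and on the trial.

\paragraph{Switching with costs.}
First \learner\ chooses $\bh^1\in\Delta_n$. On each trial $t<T$, \nature\ reveals a market $\cK_t$ and \learner\ chooses $\bh^{t+1}\in\cK_t(\bh^t)$. On trial $T$, \nature\ reveals a non-negative, non-decreasing, concave function $V$, and the final wealth is $V(\bh^T)$. This function accounts for the last returns and for any cost of liquidation.

A \emph{comparator following} $i_{1:T}$ is a sequence with $\bu^1=\be_{i_1}$ and $\bu^{t+1}\in\cK_t(\bu^t)$, in which each $\bu^t$ is a multiple of $\be_{i_t}$. We say that the \emph{net regret} is at most $B\ge0$ if $V(\bh^T)\ge e^{-B}V(\bu^T)$. By the assumptions on $V$, it suffices that
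\begin{equation}\label{eq:dominate}
  \bh^T\succeq e^{-B}\bu^T\,.
\end{equation}

The difficulty of this problem is computational. By convexity, \learner\ may divide its initial wealth among all comparators and let each part trade separately, as in Blum and Kalai~\cite{BK99}. For a Markov prior on sequences and proportional costs, this mixture can be maintained efficiently, which gives Singer's switching portfolios~\cite{Singer97}. The direct mixture for memory, however, has a component for each of the $\binom nm$ pools.

Efficient algorithms such as~\eqref{eq:share} avoid that mixture by feeding back $\dot\bw^t$, each asset's share of the total wealth. With costs there is no canonical way to measure these shares. For example, an untradeable asset with a huge nominal price would absorb all new memory. One can instead ignore the costs and bound the turnover. For a small uniform commission $\gamma$ this adds only $\cO(\gamma k)$ to the regret of Share-$\theta$. Such bounds degrade with the worst cost in the market, even on assets that the comparator never holds, and they say nothing when the prescribed weights cannot be reached.

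\subsection{Related work}
Further work on memory without costs includes~\cite{ABH26,CGLS12,ZLDW19}. Switching portfolios with commissions, but without memory, are studied in~\cite{KS08,Singer97}, and a recent analysis of Fixed-Share with an additive turnover term is given in~\cite{LH26}. Adaptive guarantees under movement costs have been obtained with algorithms designed for that purpose~\cite{DM19,JEQZ26,ZCP22}. We are not aware of an earlier efficient algorithm with a memory bound independent of the costs, or of a reduction that preserves the bound of an arbitrary algorithm.

Replacing a market with costs by costless \emph{shadow prices} is a standard idea in mathematical finance~\cite{JK95,Kabanov99}, also for convex costs~\cite{PP10}. Closest to Theorem~\ref{thm:shadow} are the duality theorems for robust hedging~\cite{BDT19,DS14}. In particular, Bouchard, Deng and Tan~\cite{BDT19} use randomization and the minimax theorem to pass to a costless problem on an enlarged space. Those results characterize hedging prices. Ours is an efficient online procedure that executes a given costless strategy.

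The passage from half-spaces to convex sets is in the spirit of Blackwell~\cite{Blackwell56}. Lemma~\ref{lem:evi} is a known consequence of the ellipsoid method~\cite{NOR10,PR08,ZAT25}. Section~\ref{sec:projection} uses the Eisenberg--Gale program~\cite{EG59}, the median search of~\cite{HW01,RH21}, and the accounting of switches in~\cite{BW02,RH21}.

\section{Trading at shadow prices}\label{sec:shadow}
A \emph{quote} is a triple $(\bp,\bz,s)$ with $\bp,\bz\succ\zero$ and $s\ge0$. It describes a costless exchange in which one sells the old holdings at prices $\bp$, receives a deposit $s$, and buys new holdings at prices $\bz$. The quote is \emph{valid} for $\cK$ if this exchange permits every real trade, that is, if
\begin{equation}\label{eq:valid}
  \bz\cdot\by\le\bp\cdot\bh+s\qquad\text{for all }(\bh,\by)\in\cK\,.
\end{equation}

We access a market through a \emph{pricing oracle}. Given $\bh\succ\zero$ and $\bz\succeq\zero$, it returns $\by\in\cK(\bh)$, $\bp\succeq\zero$ and $s\ge0$ such that~\eqref{eq:valid} holds on $\cK$, with equality at this pair $(\bh,\by)$. Such an answer always exists, and $s=0$ if $\cK$ is a cone (Appendix~\ref{app:shadow}). For a polyhedral market the oracle solves a linear program and its dual. For an exchange matrix it takes $\cO(n^2)$ time, with $p_i=\max_jM_{ij}z_j$.

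A \emph{trader} is any deterministic rule that starts with some $\bd^1\in\Delta_n$ and, on receiving its $t$-th quote $(\bp^t,\bz^t,s^t)$, chooses $\bd^{t+1}\succeq\zero$ subject to
\begin{equation}\label{eq:budget}
  \bz^t\cdot\bd^{t+1}\le\bp^t\cdot\bd^t+s^t\,.
\end{equation}
The rule may depend on all past quotes, and need not be continuous. A trader knows nothing about costs, and its trades are in general infeasible. Our first theorem says that \learner\ can nevertheless keep up with it, if the trader is judged on unfavorable valid quotes.

\begin{theorem}\label{thm:shadow}
  Let $\cS$ be a trader and let $0<\eps\le1$. For every sequence of markets, Algorithm~\ref{alg:shadow} makes feasible trades, and for every $t$ its holdings satisfy
  \begin{equation}\label{eq:shadow}
    \bh^t\succeq e^{-\eps}\sum_a\lambda_a\bd_a\,.
  \end{equation}
  Here $\lambda$ is a distribution on at most $n+2$ indices, and each $\bd_a$ is the holding of $\cS$ after some sequence of quotes valid for $\cK_1,\ldots,\cK_{t-1}$. Trial $t$ takes $\cO(n^2\log(nt/\eps))$ oracle calls and steps of copies of $\cS$, and $\poly(n,\log(t/\eps))$ further operations.
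\end{theorem}

A single sequence of shadow prices would not suffice. Let $\cK_1(\bh)=\{\by:\zero\preceq\by\preceq\|\bh\|_1\one/n\}$, and let $\cS$ spend its whole budget on one asset with the smallest price $z_j$. Under any valid quote it buys at least one unit of that asset, whereas $\bh^2\preceq\one/n$. Hence~\eqref{eq:shadow} requires at least $e^{-\eps}n$ terms.

\subsection{Computing the trade}
Algorithm~\ref{alg:shadow} maintains a few copies of the trader, which have seen different quotes. Ignoring $\eps$, the real holdings $\bh$ cover an average of the holdings of these copies.

Suppose that we try the prices $\bz$ in the new market. The oracle supplies a feasible $\by$ with $\bz\cdot\by=\bp\cdot\bh+s$. We clone the copy that is \emph{poorest} at the prices $\bp$ and give the quote to the clone. The poorest copy is worth no more than the average, so the demand $\bd$ of the clone satisfies $\bz\cdot\bd\le\bz\cdot\by$. Thus no price vector strictly separates the possible demands from $\cK(\bh)$. This suggests that some average of demands is feasible, which would restore the invariant. The following lemma finds such an average, up to a small error.

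\begin{lemma}\label{lem:evi}
  Let $Z\subset\R^n$ be a compact convex set, given by a separation oracle, that contains a known ball of radius $R_0$ and lies in a known ball of radius $R_1$. Let $\bg:Z\to\R^n$ be any map with $|\bg(\bzeta)\cdot(\bzeta'-\bzeta)|\le G$ for all $\bzeta,\bzeta'\in Z$. Let $0<\delta\le G$ and $\Lambda:=\ln\frac{4GR_1}{\delta R_0}$. With $\cO(n^2\Lambda)$ evaluations of $\bg$ and $\poly(n,\Lambda)$ further operations and separation queries, one can find at most $n+2$ of the evaluated points $\bzeta_a$ and a distribution $\lambda$ on them such that
  \begin{equation}\label{eq:evi}
    \sum_a\lambda_a\,\bg(\bzeta_a)\cdot(\bzeta-\bzeta_a)\le\delta\qquad\text{for all }\bzeta\in Z\,.
  \end{equation}
\end{lemma}

We apply the lemma to the excess of demand over supply. Each asset $j$ is measured in units of $L_j$, the largest amount of it that \learner\ could obtain. In these units $\cK(\bh)$ lies between the simplex and the unit cube, which is why the number of calls does not depend on the costs. The error allowed on trial $t$ and the accumulated loss factor are
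\[
  \eps_t:=\frac{\eps}{(t+1)(t+2)}\quad(t\ge0)\,,\qquad
  \kappa_t:=\prod_{q=0}^{t-1}\frac1{1+\eps_q}\;\ge\; e^{-\eps}\,.
\]

\begin{algorithm}[t]
\caption{Executing a trader in markets with costs}\label{alg:shadow}
\textbf{Input:} a trader $\cS$ with initial holding $\bd^1$; $\eps\in(0,1]$
\begin{algorithmic}[1]
  \State \textbf{init:} keep one copy of $\cS$; \ $\bh^1\gets(\bd^1+\eps_0\one/n)/(1+\eps_0)$
  \For{$t\gets1$ to $T-1$}
    \State \textbf{receive} $\cK_t$
    \State $\delta\gets\eps_t/(n^2+n)$; \ $L_j\gets\max\{y_j:\by\in\cK_t(\bh^t)\}$ for all $j$
    \State $(\bzeta_a,\lambda_a)_a\gets$ Lemma~\ref{lem:evi}, applied to \textsc{Excess} on $[\delta,1]^n$ with accuracy $\delta$
    \State keep the clones made in the calls \textsc{Excess}$(\bzeta_a)$, and discard all other copies
    \State $\bh^{t+1}\gets\big(\sum_a\lambda_a\by(\bzeta_a)+\eps_t\bL/n\big)/(1+\eps_t)$
  \EndFor
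  \Statex
  \Function{Excess}{$\bzeta$}
    \State $\bz\gets\bzeta/\bL$; \ $(\by(\bzeta),\bp,s)\gets$ the answer of the oracle for $\cK_t$ at $(\bh^t,\bz)$
    \State $\hat p_i\gets p_i+\delta/(nh^t_i)$ for all $i$
    \State among the kept copies, clone one whose holding $\bd$ minimizes $\hat\bp\cdot\bd$
    \State give the clone the quote $(\hat\bp,\bz,s)$, and let $\bd(\bzeta)$ be its new holding
    \State \Return $\big(\kappa_t\bd(\bzeta)-\by(\bzeta)\big)/\bL$
  \EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Transferring regret bounds}
A costless algorithm $\cA$ becomes a trader when it is run on the \emph{shadow returns} $\bp^t/\bz^{t-1}$. Each deposit is placed in a separate account, managed by a fresh instance of $\cA$. Under valid quotes a comparator can do no better in the real markets than it would on the shadow returns. Every copy in~\eqref{eq:shadow} therefore satisfies the regret bound of $\cA$ against the real comparator, and so does their average. This gives our main result.

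\begin{theorem}\label{thm:transfer}
  Let $\cA$ be a deterministic algorithm with regret bound $B$ in the sense of~\eqref{eq:bound}, and let $0<\eps\le1$. There is a trader with which Algorithm~\ref{alg:shadow}, for all markets and for every comparator following any sequence $i_{1:T}$, has net regret at most
  \[
    B(i_{1:T})+\eps\,.
  \]
  Trial $t$ takes $\cO(n^2\log(nt/\eps))$ updates of instances of $\cA$ if the markets are cones, and at most $t+1$ times as many in general.
\end{theorem}

The reduction does not need to know $B$. Since the costless problem is itself a market, the converse holds too. Up to an arbitrarily small additive constant, the regret bounds attainable in deterministic polynomial time are therefore the same with and without convex costs. Taking $\cA$ to be either algorithm of~\cite{RH21} gives the following.

\begin{corollary}\label{cor:memory}
  Given $k$, $m$, $T$ and a pricing oracle for each market, a deterministic polynomial-time algorithm has net regret at most $B_{\mathrm{mem}}+\eps$ against every comparator with $k$ switches and $m$ distinct experts.
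\end{corollary}

\paragraph{Costly weight updates.}
A second motivation in~\cite{RH21} is a large model whose weights are expensive to change. There the cost is added to the loss, and the same method applies. Fix an $\ell_p$-norm with dual $\|\cdot\|_*$, and a compact convex set $\cW\subset\R^n$. On trial $t$, \learner\ is at $\bw^t\in\cW$, receives a convex function $f_t:\R^n\times\R^n\to\R$, moves to $\bw^{t+1}\in\cW$ and pays $f_t(\bw^t,\bw^{t+1})$. We assume that $f_t$ is $G_1$-Lipschitz in its first argument and $G_2$-Lipschitz in its second, where $G_2>0$.

\begin{theorem}\label{thm:additive}
  Let $\cA$ be a deterministic online linear optimization algorithm whose decisions $\bd^t\in\cW$ satisfy $\sum_{t=1}^T\bm\ell^t\cdot(\bd^t-\bu^t)\le B(\bu^{1:T})$ for all $\bu^{1:T}\in\cW^T$, whenever all $\|\bm\ell^t\|_*\le G_1+G_2$. For $0<\eps\le1$ there is an algorithm such that, for all $\bu^{1:T}\in\cW^T$,
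  \[
    \sum_{t=1}^{T-1}f_t(\bw^t,\bw^{t+1})\le\sum_{t=1}^{T-1}f_t(\bu^t,\bu^{t+1})+B(\bu^{1:T})+\eps\,.
  \]
  Trial $t$ takes $\cO\big(n^2\log(nt(1+G_2\diam\cW)/\eps)\big)$ updates of instances of $\cA$, each preceded by the solution of one convex program and its dual.
\end{theorem}

For example, let $f_t(\bw,\by)=\ell_t(\bw)+\gamma\|\by-\bw\|$ with $\ell_t$ convex and $1$-Lipschitz. Then any bound for linear losses of norm at most one, static or dynamic, holds with movement costs included after multiplication by $1+2\gamma$. No stability of $\cA$ is required. For large $\gamma$, specialized algorithms have a better dependence on $\gamma$~\cite{DM19,ZCP22}.

\section{A projection update for proportional costs}\label{sec:projection}
For memory under proportional costs the copies can be dispensed with. In~\eqref{eq:share} a fraction $\alpha$ of the wealth is invested according to $\bv^t$. With costs we replace $\bv^t$ by its relative entropy projection, in the second argument, onto the holdings that can be reached. For an exchange matrix $M$, holdings $\bh\succ\zero$ and a strictly positive $\bv\in\Delta_n$, let
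\begin{equation}\label{eq:proj}
  \by:=\argmin_{\by'\in\cK(\bh)}D(\bv,\by')\,,\qquad
  \dot w_i:=h_i\max_{j\in[n]}\frac{M_{ij}v_j}{y_j}\quad(i\in[n])\,.
\end{equation}
This is the Eisenberg--Gale program of a linear Fisher market, in which buyer $j$ has budget $v_j$, good $i$ has supply $h_i$, and the utilities are $M_{ij}$. It can be solved in strongly polynomial time~\cite{Orlin10}. The number $\dot w_i$ is the equilibrium value of the holding of asset $i$. It supplies the share of wealth that the memory update needs.

\begin{theorem}\label{thm:form}
  The projection in~\eqref{eq:proj} is unique and strictly positive, and $\dot\bw\in\Delta_n$. For the bid--ask matrix~\eqref{eq:bidask} there is $\mu>0$ such that, for all $j$,
  \begin{equation}\label{eq:clip}
    y_j=\min\Big\{\frac{\mu v_j}{\bid_j}\,,\ \max\Big\{\frac{\mu v_j}{\ask_j}\,,\ x_jh_j\Big\}\Big\}\,,\qquad
    \dot w_j=\frac{x_jh_jv_j}{y_j}\,,
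  \end{equation}
  and $\by$ and $\dot\bw$ can be computed in $\cO(n)$ time.
\end{theorem}

Equation~\eqref{eq:clip} is a two-sided counterpart of the projection in PoDS-$\theta$. An asset is traded only if its holding lies outside a band, whose position is set by the memory and whose width is set by the spread. We call the resulting method Market-$\theta$ (Algorithm~\ref{alg:market}). Without costs $\by^t=(\bx^t\cdot\bh^t)\bv^t$, and its normalized holdings are the weights of Share-$\theta$.

\begin{algorithm}[t]
\caption{Market-$\theta$}\label{alg:market}
\textbf{Input:} $\alpha\in(0,1]$; $\theta\in[0,1)$
\begin{algorithmic}[1]
  \State \textbf{init:} $\bh^1\gets\one/n$; \ $\bv^1\gets\one/n$
  \For{$t\gets1$ to $T-1$}
    \State \textbf{receive} $M^t$
    \State compute $\by^t$ and $\dot\bw^t$ from $M^t$, $\bh^t$ and $\bv^t$ by~\eqref{eq:proj}
    \State $h^{t+1}_j\gets(1-\alpha)M^t_{jj}h^t_j+\alpha y^t_j$ for all $j$
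    \State $\bv^{t+1}\gets(1-\theta)\bv^t+\theta\dot\bw^t$
  \EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:market}
  For all exchange matrices, and every comparator with $k$ switches and $m$ distinct experts, Market-$\theta$ makes feasible trades and satisfies
  \begin{equation}\label{eq:untuned}
    \bh^T\succeq n^{-m}\,\alpha^k(1-\alpha)^{T-1-k}\,\theta^{k-m+1}(1-\theta)^{(m-1)(T-1)-k}\;\bu^T\,.
  \end{equation}
  With the tuning~\eqref{eq:tuning}, provided that it gives $\theta<1$, the net regret is at most $B_{\mathrm{mem}}$.
\end{theorem}

The proviso excludes only the case $m=2$, $k=T-1$.

\paragraph{Projection vs.\ sharing revisited.}
The projection~\eqref{eq:proj} responds to the current exchange rates. Weight-sharing does not, since it sends a predetermined fraction of each holding to each asset. Call an algorithm \emph{blind} if it chooses a row-stochastic matrix $P^t$ before $M^t$ is revealed, and then holds $h^{t+1}_j=\sum_ih^t_iP^t_{ij}M^t_{ij}$. This covers the update $P^t=(1-\alpha)I+\alpha\one(\bv^t)^\top$, however $\bv^t$ is computed from the past. It also covers every fixed mixture of comparators, so a blind algorithm with unlimited time does have long-term memory. We give evidence that an efficient one cannot.

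The \emph{planted clique problem} with exponent $\beta\in(0,\frac12)$ is to distinguish the random graph $G(N,\frac12)$ from the same graph with a clique added on $\lceil N^\beta\rceil$ random vertices. The error probability must be at most $\frac13$ in each case, for large $N$. The best known algorithms take time $N^{\Theta(\log N)}$. We use the hypothesis that for some $\beta$ and some $a>0$ the problem cannot be solved in time $N^{a\log N}$ (cf.~\cite{MRS21}).

\begin{theorem}\label{thm:blind}
  Fix an odd $m\ge3$ and constants $b\ge2$ and $c>0$, and let $k=T-1=\binom m2$. Suppose that a blind algorithm, possibly randomized, runs in time $\cO(n^b)$. Suppose that for all large $n$, all exchange matrices and all linear $V$, its expected net regret is at most $c\,k\ln n$ against every comparator with $k$ switches and $m$ distinct experts. Then for every $\beta$ the planted clique problem can be solved in time $N^{\cO(bc\log N)}$, where the implied constant is absolute.
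\end{theorem}

Under the hypothesis, a blind algorithm that runs in time $\poly(n,T)$ therefore has worst-case regret at least $c\,k\ln n$ for infinitely many $n$, with $c>0$ independent of $m$. This is the order of the Fixed-Share bound. On the same instances Market-$\theta$ has regret at most $(m+o(1))\ln n$. The ratio is about $c(m-1)/2$, which is unbounded in $m$. The proof applies even if all the returns $M^t_{ii}$ are announced in advance, so that only the costs are unseen.

\section{Discussion}\label{sec:discussion}
We showed that convex transaction costs do not change which regret bounds against sequences of experts can be attained in polynomial time. Any improvement to deterministic costless tracking, with or without memory, thus carries over to markets with costs. For the bound of~\cite{RH21} and proportional costs, one projection per trial is enough. Under the planted clique hypothesis, an efficient update must depend on the current rates.

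The results have limitations. Convexity cannot be dropped: if a fixed fee allows only one asset to be bought, then \nature\ can make that asset worthless. The comparator faces the same realized markets as \learner, so the price impact that we model lasts for one trial. It also follows one expert at a time. Theorem~\ref{thm:transfer} therefore does not cover the continuum of constant rebalanced portfolios in~\cite{BK99}, although any finite set of them may serve as experts. The lower bound uses trades that are forbidden, and it says nothing about small uniform commissions.

Finally, Algorithm~\ref{alg:shadow} relies on the ellipsoid method, and we do not expect it to be practical for large $n$. Is there an update as simple as Market-$\theta$ for order books?

\paragraph{Ethical considerations.}
This work is theoretical. Its guarantees are relative to a comparator in an idealized market, and do not imply that any of the algorithms will make a profit.

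\newpage
\appendix

\section{Proof of Theorem~\ref{thm:shadow}}\label{app:shadow}
We first check that the pricing oracle has an answer. Fix $\bz\succeq\zero$. By (M1) and (M2), every section $\cK(\bh')$ with $\bh'\in\R^n_+$ is compact and contains $\zero$. Hence $\sigma(\bh'):=\max\{\bz\cdot\by:\by\in\cK(\bh')\}$ is finite and non-negative. It is concave because $\cK$ is convex, so it has a supergradient $\bp$ at the interior point $\bh$. Put $s:=\sigma(\bh)-\bp\cdot\bh$. Then
\[
  0\le\sigma(\bh')\le\bp\cdot\bh'+s\qquad\text{for all }\bh'\in\R^n_+\,.
\]
This gives~\eqref{eq:valid}, $\bp\succeq\zero$ and $s\ge0$, and equality holds at $(\bh,\by)$ for a maximizer $\by$. If $\cK$ is a cone, then~\eqref{eq:valid} at $(2\bh,2\by)$ gives $2s\le s$, so $s=0$.

For completeness we include a proof of the lemma.

\begin{proof}[Proof of Lemma~\ref{lem:evi}]
Run the central-cut ellipsoid method for $\lfloor2n(n+1)\Lambda\rfloor+1$ steps, starting from the ball of radius $R_1$. If the center lies outside $Z$, cut with a separating hyperplane. Otherwise call the center $\bzeta_a$ and evaluate $\bg_a:=\bg(\bzeta_a)$. If $\bg_a=\zero$, this point alone satisfies~\eqref{eq:evi} and we stop. If not, keep the half-space $\{\bzeta:\bg_a\cdot(\bzeta-\bzeta_a)\ge0\}$.

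We claim that every $\bzeta^*\in Z$ has $\bg_a\cdot(\bzeta^*-\bzeta_a)\le\delta/2$ for some evaluated point. Suppose not, and let $\tau:=\delta/(4G)\le\frac14$. Every $\bzeta$ in the set $Z':=(1-\tau)\bzeta^*+\tau Z\subseteq Z$ then satisfies
\[
  \bg_a\cdot(\bzeta-\bzeta_a)>(1-\tau)\delta/2-\tau G>0\qquad\text{for all }a\,.
\]
So the final ellipsoid contains $Z'$, and with it a ball of radius $\tau R_0=e^{-\Lambda}R_1$. Each step multiplies the volume by at most $e^{-1/(2(n+1))}$, so the final volume is less than $e^{-n\Lambda}$ times the initial one. This contradiction proves the claim.

By the claim and the minimax theorem, the convex function
\[
  \lambda\mapsto\max_{\bzeta\in Z}\sum_a\lambda_a\,\bg_a\cdot(\bzeta-\bzeta_a)
\]
has minimum at most $\delta/2$ over distributions on the evaluated points. It is $G$-Lipschitz in the $\ell_1$-norm, and evaluating it is a linear optimization over $Z$. It can therefore be minimized to within $\delta/2$ in $\poly(n,\Lambda)$ operations~\cite{GLS88}. Finally,~\eqref{eq:evi} depends on $\lambda$ only through the average of the vectors $(\bg_a,\bg_a\cdot\bzeta_a)\in\R^{n+1}$. By Carath\'eodory's theorem, Gaussian elimination reduces the support to at most $n+2$ points without changing this average.
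\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
We show by induction that at the start of trial $t$ every kept copy has received only valid quotes, that $\bh^t\succ\zero$, and that
\begin{equation}\label{eq:invariant}
  \bh^t\succeq\kappa_t\sum_a\lambda_a\bd_a\,,
\end{equation}
where the $\bd_a$ are the holdings of the kept copies. Since $\kappa_t\ge e^{-\eps}$, this implies~\eqref{eq:shadow}. For $t=1$ it holds by the choice of $\bh^1\in\Delta_n$.

Assume that it holds on trial $t$. By (M2) each $L_j$ is positive and finite, and it is found by an oracle call with $\bz=\be_j$. By (M1), $L_j\be_j\in\cK_t(\bh^t)$, so $\bL/n\in\cK_t(\bh^t)$ by convexity.

Consider a call \textsc{Excess}$(\bzeta)$, with ties broken by a fixed rule, and write $\bg(\bzeta)$ for its output. We have $\bz\succ\zero$, $\hat\bp\succ\zero$ and $\hat\bp\succeq\bp$, so $(\hat\bp,\bz,s)$ is a valid quote. The budget constraint~\eqref{eq:budget}, the choice of the copy and~\eqref{eq:invariant} give
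\begin{equation}\label{eq:poorest}
  \kappa_t\,\bz\cdot\bd(\bzeta)
  \le\kappa_t\Big(\min_a\hat\bp\cdot\bd_a+s\Big)
  \le\hat\bp\cdot\bh^t+s
  =\bz\cdot\by(\bzeta)+\delta\,.
\end{equation}
The second inequality also uses $\kappa_t\le1$ and $s\ge0$. Since $\bz=\bzeta/\bL$, inequality~\eqref{eq:poorest} says that
\begin{equation}\label{eq:walras}
  \bzeta\cdot\bg(\bzeta)\le\delta\,.
\end{equation}
Moreover $\zero\preceq\by(\bzeta)\preceq\bL$, so the right side of~\eqref{eq:poorest} is at most $n+\delta\le2n$. As $\zeta_j\ge\delta$, it follows that $-1\le g_j(\bzeta)\le2n/\delta$ for every $j$.

Lemma~\ref{lem:evi} thus applies on $Z=[\delta,1]^n$, with $G=2n^2/\delta$ and $R_1/R_0=\sqrt n$. Here $\Lambda=\cO(\log(nt/\eps))$, which gives the stated complexity. Let $\bar\bg$, $\bar\by$ and $\bar\bd$ be the averages of $\bg(\cdot)$, $\by(\cdot)$ and $\bd(\cdot)$ under the distribution that the lemma returns. By~\eqref{eq:evi} and~\eqref{eq:walras},
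\[
  \bzeta\cdot\bar\bg\le2\delta\qquad\text{for all }\bzeta\in[\delta,1]^n\,.
\]
Take $\zeta_j=1$ and all other coordinates equal to $\delta$. Since $\bar\bg\succeq-\one$, we obtain $\bar g_j\le(n+1)\delta=\eps_t/n$. This holds for every $j$, and hence
\[
  \kappa_t\bar\bd\;\preceq\;\bar\by+\eps_t\bL/n\;=\;(1+\eps_t)\,\bh^{t+1}\,.
\]
This is~\eqref{eq:invariant} for trial $t+1$. The vector $\bh^{t+1}$ is a convex combination of $\bar\by$ and $\bL/n$, so it lies in $\cK_t(\bh^t)$. It is strictly positive because $\bL\succ\zero$.
\end{proof}

\section{Proof of Theorem~\ref{thm:transfer} and Corollary~\ref{cor:memory}}
\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We first construct the trader. Given quotes $(\bp^t,\bz^t,s^t)$ for $t\ge1$, put $\bz^0:=\one$, $s^0:=1$ and $\bx^t:=\bp^t/\bz^{t-1}$. For $q\ge0$, account $q$ runs $\cA$ on the sequence consisting of $q$ copies of $\one$ followed by $\bx^{q+1},\bx^{q+2},\ldots$. Let $\bw^{q,t}$ be its weight vector on trial $t$. Define the capital of the account for $t>q$, and the holding of the trader, by
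\[
  C^q_t:=s^q\prod_{\tau=q+1}^{t-1}\bw^{q,\tau}\cdot\bx^\tau\,,\qquad
  \bd^t:=\sum_{q=0}^{t-1}C^q_t\,\bw^{q,t}/\bz^{t-1}\,.
\]
Then $\bd^1=\bw^{0,1}\in\Delta_n$, and $\bd^{t+1}$ depends only on the first $t$ quotes. The constraint~\eqref{eq:budget} holds, because
\[
  \bz^t\cdot\bd^{t+1}=\sum_{q=0}^{t}C^q_{t+1}=\sum_{q=0}^{t-1}C^q_t\,\bw^{q,t}\cdot\bx^t+s^t=\bp^t\cdot\bd^t+s^t\,.
\]
Step $t$ of the trader updates the $t$ open accounts. It also updates a spare instance of $\cA$, which is always given $\one$ and is cloned to open account $t$. If the markets are cones, then $s^q=0$ for all $q\ge1$, and only account $0$ is needed.

Now suppose that the quotes are valid, and let $\bu^{1:T}$ be a comparator following $i_{1:T}$. Put $W_t:=\bz^{t-1}\cdot\bu^t$, so that $W_1=s^0$. Since $\bu^t$ is a multiple of $\be_{i_t}$, validity gives
\[
  W_{t+1}\le\bp^t\cdot\bu^t+s^t=x^t_{i_t}W_t+s^t\,,
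\]
and therefore
\begin{equation}\label{eq:comparator}
  W_T\le\sum_{q=0}^{T-1}s^q\prod_{\tau=q+1}^{T-1}x^\tau_{i_\tau}\,.
\end{equation}
Apply~\eqref{eq:bound} to the first $T-1$ returns of account $q$, followed by the return vector $\be_{i_T}+\rho\one$. The weights do not depend on this last vector, so letting $\rho\downarrow0$ gives
\[
  C^q_T\,w^{q,T}_{i_T}\ge e^{-B(i_{1:T})}\,s^q\prod_{\tau=q+1}^{T-1}x^\tau_{i_\tau}\,.
\]
Summing over $q$ and using~\eqref{eq:comparator},
\[
  z^{T-1}_{i_T}d^T_{i_T}\ge e^{-B(i_{1:T})}W_T=e^{-B(i_{1:T})}z^{T-1}_{i_T}u^T_{i_T}\,.
\]
Thus $\bd^T\succeq e^{-B(i_{1:T})}\bu^T$ for \emph{every} sequence of valid quotes. The right side does not depend on the quotes, so the inequality also holds for the average in~\eqref{eq:shadow}. Theorem~\ref{thm:shadow} now gives $\bh^T\succeq e^{-B(i_{1:T})-\eps}\bu^T$, which is~\eqref{eq:dominate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:memory}]
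Neither the update~\eqref{eq:share} nor the inequality~\eqref{eq:bound} is affected by rescaling a return vector, so we may assume that the losses $-\ln x^t_i$ are non-negative. By~\cite[Theorem 3]{RH21}, Share-$\theta$ with the tuning~\eqref{eq:tuning} then satisfies~\eqref{eq:bound}, with $B=B_{\mathrm{mem}}$ on the stated sequences and $B=\infty$ on all others. Its updates take $\cO(n)$ time, and Theorem~\ref{thm:transfer} applies. The same argument holds for PoDS-$\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:additive}}
\begin{proof}
We keep copies of $\cA$ and a distribution $\lambda$ on them. Copy $a$ has a current decision $\bd_a$, a stored vector $\bz_a$ and a shadow cost $C_a$. Initially there is one copy, with $\bz_a=\zero$ and $C_a=0$. The algorithm plays $\bw^t:=\sum_a\lambda_a\bd_a$. Let $\bar C_t:=\sum_a\lambda_aC_a$ be the average shadow cost at the start of trial $t$.

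On trial $t$, let $Z:=\{\bz:\|\bz\|_*\le G_2\}$. For $\bz\in Z$, the function
\[
  F(\bw):=\min_{\by\in\cW}\{f_t(\bw,\by)-\bz\cdot\by\}
\]
is convex and $G_1$-Lipschitz on $\R^n$. Let $\by(\bz)$ attain the minimum at $\bw^t$, let $\bp$ be a subgradient of $F$ at $\bw^t$, and let $s:=F(\bw^t)-\bp\cdot\bw^t$. This is the convex program in the statement. We have $\|\bp\|_*\le G_1$ and
\begin{equation}\label{eq:minorant}
  f_t(\bw,\by)\ge\bp\cdot\bw+\bz\cdot\by+s\qquad\text{for all }\bw,\by\in\cW\,,
\end{equation}
with equality at $(\bw^t,\by(\bz))$.

Clone a copy $a$ that maximizes $C_a+\bp\cdot\bd_a$, give it the loss vector $\bp+\bz_a$, and let $\bd(\bz)$ be its new decision. The clone stores $\bz$, and its shadow cost is
\[
  C(\bz):=C_a+\bp\cdot\bd_a+\bz\cdot\bd(\bz)+s\,.
\]
Put $\bg(\bz):=\bd(\bz)-\by(\bz)$. The maximum is at least the average, so the case of equality in~\eqref{eq:minorant} gives
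\begin{equation}\label{eq:costliest}
  C(\bz)\ge\bar C_t+f_t(\bw^t,\by(\bz))+\bz\cdot\bg(\bz)\,.
\end{equation}
Apply Lemma~\ref{lem:evi} to $\bg$ on $Z$, with $\delta=\eps_t$, $G=1+2G_2\diam\cW$ and $R_1/R_0\le\sqrt n$. This gives the stated number of updates. Keep the selected clones and their distribution, and denote averages by bars, so that $\bw^{t+1}=\bar\bd$.

Maximizing the left side of~\eqref{eq:evi} over $Z$ shows that the average of $\bz\cdot\bg(\bz)$ is at least $G_2\|\bar\bd-\bar\by\|-\eps_t$. Averaging~\eqref{eq:costliest}, and using convexity and then the Lipschitz property,
\[
  \bar C_{t+1}\ge\bar C_t+f_t(\bw^t,\bar\by)+G_2\|\bar\bd-\bar\by\|-\eps_t
  \ge\bar C_t+f_t(\bw^t,\bw^{t+1})-\eps_t\,.
\]
The total cost of the algorithm is therefore at most $\bar C_T+\eps$.

It remains to bound the shadow cost of each final copy. Let $(\bp^t,\bz^t,s^t)$ for $t<T$, and $\bd^1,\ldots,\bd^T$, be its history. Put $\bz^0:=\zero$, $\bp^T:=\zero$ and $\bm\ell^t:=\bp^t+\bz^{t-1}$. Then $\|\bm\ell^t\|_*\le G_1+G_2$, and the $\bd^t$ are the decisions of $\cA$ on these losses. The shadow cost equals $\sum_{t\le T}\bm\ell^t\cdot\bd^t+\sum_{t<T}s^t$. By the regret bound of $\cA$ and then~\eqref{eq:minorant}, this is at most
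\[
  B(\bu^{1:T})+\sum_{t<T}\big(\bp^t\cdot\bu^t+\bz^t\cdot\bu^{t+1}+s^t\big)
  \le B(\bu^{1:T})+\sum_{t<T}f_t(\bu^t,\bu^{t+1})\,.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:form}}
\begin{proof}
The set $\cK(\bh)$ is compact and convex, and contains a strictly positive vector. The function $D(\bv,\cdot)$ is strictly convex, and on this set it tends to infinity when a coordinate tends to zero. The minimizer $\by$ is therefore unique and strictly positive. With $\bz:=\bv/\by$, a strictly positive feasible $\by$ is optimal if and only if
\begin{equation}\label{eq:foc}
  \bz\cdot\by'\le\bz\cdot\by\qquad\text{for all }\by'\in\cK(\bh)\,.
\end{equation}
By~\eqref{eq:matrix}, the maximum of the left side is $\sum_ih_i\max_jM_{ij}z_j=\|\dot\bw\|_1$. Hence $\|\dot\bw\|_1=\bz\cdot\by=\|\bv\|_1=1$.

Now let $M$ be given by~\eqref{eq:bidask}. Put $\dot\bh:=\bx\odot\bh$ and
\[
  \Phi(\mu):=\sum_j\big(\mu v_j-\ask_j\dot h_j\big)_+-\sum_j\big(\bid_j\dot h_j-\mu v_j\big)_+\,.
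\]
This function is continuous and non-decreasing, negative at $0$ and unbounded above, so it has a root $\mu>0$. Define $\by$ by~\eqref{eq:clip} with this root. The first sum in $\Phi$ equals $\sum_j\ask_j(y_j-\dot h_j)_+$, the cost of the purchases. The second equals $\sum_j\bid_j(\dot h_j-y_j)_+$, the proceeds of the sales. As they are equal, we may divide each sale among the purchases in proportion to their costs, which shows that $\by\in\cK(\bh)$.

Let $\bpi:=\mu\bv/\by$. By~\eqref{eq:clip}, $\bid_j\le\pi_j\le\ask_j$, with $\pi_j=\ask_j$ if $y_j>\dot h_j$ and $\pi_j=\bid_j$ if $y_j<\dot h_j$. Therefore $\bpi\cdot(\by-\dot\bh)=\Phi(\mu)=0$. Also $M_{ij}\pi_j\le x_i\pi_i$ for all $i$ and $j$, with equality for $j=i$. So every $\by'\in\cK(\bh)$ has $\bpi\cdot\by'\le\bpi\cdot\dot\bh=\bpi\cdot\by$. This is~\eqref{eq:foc}, and $\by$ is the projection. The maximum in~\eqref{eq:proj} is attained at $j=i$, which gives the formula for $\dot\bw$.

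It remains to find $\mu$. The function $\Phi$ is a sum of $2n$ terms, each with one breakpoint. Maintain an interval that contains a root, initially $[0,\infty)$, and a list of the terms whose breakpoints lie strictly inside it. The sum of the other terms is affine on the interval, and we store its two coefficients. Find the median breakpoint of the list~\cite{BFPRT73} and evaluate $\Phi$ there. Stop if the value is zero. Otherwise shrink the interval according to the sign, and add the terms that leave the list to the affine part. Each round takes time linear in the length of the list and at least halves it. When the list is empty, $\mu$ solves a linear equation. The total time is $\cO(n)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:market}}
\begin{proof}
The vector $(M^t_{jj}h^t_j)_j$ lies in $\cK_t(\bh^t)$, as is seen by taking $P=I$ in~\eqref{eq:matrix}. So does $\by^t$, and hence so does $\bh^{t+1}$. By Theorem~\ref{thm:form} and induction, $\bh^t\succ\zero$, $\bv^t\succ\zero$ and $\bv^t,\dot\bw^t\in\Delta_n$.

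If $\bu^T=\zero$ there is nothing to prove. Otherwise every $u^t_{i_t}$ and every $M^t_{i_ti_{t+1}}$ is positive, because $u^{t+1}_{i_{t+1}}\le M^t_{i_ti_{t+1}}u^t_{i_t}$. Put $\rho_t:=h^t_{i_t}/u^t_{i_t}$, so that $\rho_1=1/n$.

If $i_{t+1}=i_t$, then $\rho_{t+1}\ge(1-\alpha)\rho_t$. If the comparator switches from $i$ to $j$ after trial $t$, then~\eqref{eq:proj} gives $\dot w^t_i\,y^t_j\ge h^t_iM^t_{ij}v^t_j>0$, and so
\[
  \rho_{t+1}\ge\frac{\alpha y^t_j}{M^t_{ij}u^t_i}\ge\alpha\,\frac{v^t_j}{\dot w^t_i}\,\rho_t\,.
\]
The exchange rate has cancelled. With $S:=\{t<T:i_t\ne i_{t+1}\}$ we obtain
\begin{equation}\label{eq:rho}
  \rho_T\ge\frac1n\,\alpha^k(1-\alpha)^{T-1-k}\prod_{t\in S}\frac{v^t_{i_{t+1}}}{\dot w^t_{i_t}}\,.
\end{equation}

We bound the product as in~\cite{RH21}. Let $t\in S$ and $j=i_{t+1}$. For $m-1$ of the switches $j$ has not appeared before, and $v^t_j\ge(1-\theta)^{t-1}/n$. For the other $k-m+1$ switches, let $q<t$ be the last trial with $i_q=j$. Then $q\in S$ and
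\[
  v^t_j\ge(1-\theta)^{t-q-1}\,\theta\,\dot w^q_{i_q}\,.
\]
Different switches give different $q$, so each factor $\dot w^q_{i_q}$ cancels its own denominator in~\eqref{eq:rho}. The remaining denominators are at most $1$.

Assign the factors $1-\theta$ to the pairs $(j,\tau)$, with $1\le\tau<t$ in the first case and $q<\tau<t$ in the second. No pair is used twice, and in each of them $j$ is a member of the pool with $j\notin\{i_\tau,i_{\tau+1}\}$. For $\tau<T$ there are $m-1$ such members if $\tau\notin S$, and $m-2$ if $\tau\in S$. There are thus at most $(m-1)(T-1)-k$ factors, which proves~\eqref{eq:untuned}.

The exponents of $\theta$ and $1-\theta$ in~\eqref{eq:untuned} sum to $(m-1)(T-2)$. Substituting~\eqref{eq:tuning} therefore makes the coefficient of $\bu^T$ equal to $e^{-B_{\mathrm{mem}}}$.
\end{proof}

Suppose that $\bh^{t+1}$ and $\bv^{t+1}$ are rounded down after each trial, with relative error at most $\xi$. Then $\|\dot\bw^t\|_1=\|\bv^t\|_1\le1$, and the proof loses a factor of at most $(1-\xi)^T$ for the holdings and for each member of the pool. With $\xi=\eps/(2(n+1)T)$ and $\eps\le1$, this adds at most $\eps$ to the regret. Market-$\theta$ can thus be run in polynomial time on rational inputs in the bit model of Theorem~\ref{thm:blind}.

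\section{Proof of Theorem~\ref{thm:blind}}
\begin{proof}
Given a graph on $N$ vertices, fix disjoint vertex sets $U_1,\ldots,U_m$ of size $\lfloor N/m\rfloor$. Let $r:=\lceil12c\ln N\rceil$ and $Q:=2^{r^2}$. Let $E_\nu$ be the family of $r$-element subsets of $U_\nu$. The experts are the members of $E_1\cup\dots\cup E_m$. Thus $n\le m(N/m)^r\le N^r$, and $n\to\infty$ with $N$.

Since $m$ is odd, the complete graph on $[m]$ has an Euler circuit $\nu_1,\ldots,\nu_T$. For $t<T$ define
\[
  M^t_{ij}:=
  \begin{cases}
    1 & i=j\in E_{\nu_t}\,,\\
    Q^{-2} & i=j\notin E_{\nu_t}\,,\\
    1 & i\in E_{\nu_t},\ j\in E_{\nu_{t+1}},\text{ and all $r^2$ edges between $i$ and $j$ are present}\,,\\
    0 & \text{otherwise}\,.
  \end{cases}
\]
The diagonal is positive and does not depend on the graph. Let $\omega^t_i:=1$ for $i\in E_{\nu_t}$ and $\omega^t_i:=1/Q$ otherwise, and let $V(\bh):=\bomega^T\cdot\bh$. We run the blind algorithm on these matrices, and answer ``planted'' if and only if $V(\bh^T)\ge Q^{-k/2}$. For large $N$ this takes time $n^{\cO(b)}=N^{\cO(bc\log N)}$.

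Suppose first that the graph is $G(N,\frac12)$. The matrix $M^t$ depends only on the edges between $U_{\nu_t}$ and $U_{\nu_{t+1}}$, and the circuit uses each unordered pair of parts once. As the algorithm is blind, $M^t$ is independent of $(\bh^t,P^t)$. For all $i$ and $j$ we have
\[
  \E[M^t_{ij}]\,\omega^{t+1}_j\le\omega^t_i/Q\,.
\]
Indeed, both sides equal $1/Q$ if $i=j\in E_{\nu_t}$, and also if $i\in E_{\nu_t}$ and $j\in E_{\nu_{t+1}}$. If $i=j\notin E_{\nu_t}$, the right side is $Q^{-2}$ and the left side is at most that. In all other cases the left side is zero. Since $P^t$ is row-stochastic,
\[
  \E[\bomega^{t+1}\cdot\bh^{t+1}]\le\E[\bomega^t\cdot\bh^t]/Q\,.
\]
Hence $\E[V(\bh^T)]\le Q^{-k}$. By Markov's inequality, we answer ``planted'' with probability at most $Q^{-k/2}=o(1)$.

Now suppose that a clique was planted. The number of its vertices in each $U_\nu$ is hypergeometric. Its mean is $(1+o(1))N^\beta/m$, which is much larger than $r$, and its variance is at most its mean. By Chebyshev's inequality, with probability $1-o(1)$ every $E_\nu$ has a member $j_\nu$ inside the clique. Fix such a graph.

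The sequence $\bu^t:=\be_{j_{\nu_t}}$ is then a comparator with $k$ switches and $m$ distinct experts, and $V(\bu^T)=1$. Its net regret is $-\ln V(\bh^T)$, which is non-negative because no entry of any $M^t$ exceeds $1$. By assumption the expectation of this quantity is at most
\[
  c\,k\ln n\le c\,kr\ln N\le kr^2/12\,.
\]
By Markov's inequality, with probability at least $\frac34$ it is at most $kr^2/3<\frac k2\ln Q$, and we answer ``planted''. Both error probabilities are therefore below $\frac13$ for large $N$.
\end{proof}

\end{document}
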